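# RATES UP TO 1/n IN THE NORMAL APPROXIMATION OF U-STATISTICS ON CENTERED BALLS IN HILBERT SPACE: NECESSARY AND SUFFICIENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U_n$ be a Hilbert space valued U-statistic of degree two with an integrable kernel and Hoeffding components $g_1,g_2$. Suppose that $g_1$ is square integrable and that its covariance operator has at least 260 nonzero eigenvalues. We prove that the error of the normal approximation on centered balls is $O(1/n)$ if and only if $\mathbf E\|g_1\|^4<\infty$ and $\mathbf E\|g_2\|^2<\infty$. Necessary and sufficient conditions are also found for each rate $n^{-\delta}$, $0<\delta<1$. Sufficiency follows from one estimate, which requires no further moments and extends to arbitrary centers when an Edgeworth term is added. Necessity does not require the assumption on the eigenvalues.

**Key words.** U-statistic, Hilbert space, central limit theorem, rate of convergence, necessary and sufficient conditions, Edgeworth expansion

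## 1. Introduction

Let $X_1,X_2,\dots$ be independent identically distributed observations in a measurable space. Let $\Phi$ be a symmetric kernel with values in a real separable Hilbert space $H$, such that $\Phi(X_1,X_2)$ is integrable with mean zero. Put

$$U_n=\binom n2^{-1}\sum_{i<j\le n}\Phi(X_i,X_j),\qquad g_1(x)=\mathbf E\Phi(x,X_2),\qquad g_2(x,y)=\Phi(x,y)-g_1(x)-g_1(y).$$

The kernel $g_2$ is *canonical*: it has mean zero in each argument. Throughout the paper $0<\mathbf E\|g_1\|^2<\infty$, and $\Phi$ is scaled so that $\mathbf E\|g_1\|^2=1$. The normalized statistic is

$$W_n=\tfrac12n^{1/2}U_n=n^{-1/2}\sum_{i\le n}g_1(X_i)+R(g_2),\qquad R(g)=\frac1{n^{1/2}(n-1)}\sum_{i<j\le n}g(X_i,X_j).\tag{1}$$

Write $V$ for the covariance operator of $g_1(X_1)$, $\sigma_1^2\ge\sigma_2^2\ge\cdots$ for its eigenvalues, and $Y$ for a centered Gaussian vector with covariance $V$. We study

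$$\Delta_n=\sup_r\big|\mathbf P\{\|W_n\|\le r\}-\mathbf P\{\|Y\|\le r\}\big|.$$

It is known that $\Delta_n\to0$ if $\mathbf E\|g_2\|^{4/3}<\infty$. If $\mathbf E\|g_1\|^3+\mathbf E\|g_2\|^2<\infty$ and enough eigenvalues are nonzero, then $\Delta_n=o(n^{-1/2})$ (see [12], [13]). Borovskikh, Puri, and Sazonov [4] obtained an explicit bound of order $n^{-1/2}$ for balls with any center, in terms of $\mathbf E\|\Phi\|^3$ and nine eigenvalues. Chakraborty and Das [5] obtained the order $n^{-1/8}$ with two eigenvalues and four moments. For real kernels, the moment of $g_2$ that corresponds to the rate $n^{-1/2}$ has order $5/3$ (see [3], [12]).

More is known for sums. Ibragimov [10] characterized the rates up to $n^{-1/2}$ on the line. Bentkus and Götze [1] proved that four moments give $\Delta_n=O(1/n)$ in dimension at least nine, including Hilbert space; Götze and Zaitsev [9] reached all finite dimensions from five on. Real degenerate U-statistics are treated in [2] for degree two and in the preprint [16] for higher degrees. The variable $\|W_n\|^2$ is a combination of real U-statistics of degree at most four, so results of this kind suggest the order $1/n$ under strong moment assumptions. Under the assumptions used below, however, $\|W_n\|^2$ need not have a variance.

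In the present paper we determine exactly which kernels have $\Delta_n=O(n^{-\delta})$, for every $0<\delta\le1$, provided that $V$ has at least 260 nonzero eigenvalues. This covers every kernel for which $g_1$ is not finite-dimensional.

The main difficulty is the nonquadratic part of $\|W_n\|^2$. It has size at least $n^{-1/2}$, so it can be neither dropped nor expanded at frequencies of order $n$. Lemma 4 deals with this. We use Götze's symmetrization [8], the randomization by signs and the multiplicative inequality of [1], [2], and the fact, used in [4, Lemma 3], that symmetrization is insensitive to an added linear statistic. The division of a kernel into large rows and large single values follows the idea of [11], [14].

## 2. The theorems

For a function $v\ge0$ of two variables put $\hat v(x)=(\mathbf Ev(x,X_2)^2)^{1/2}$. Define

$$\lambda_n=\mathbf E\min\big(\|g_1\|^2,\ \|g_1\|^4/n\big),\qquad \rho_n(g)=\inf\big\{n^{-1}\mathbf Eu^2+\mathbf E\hat v+n^{1/2}\mathbf Ew\big\},$$

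where the infimum is over measurable $u,v,w\ge0$ such that, almost everywhere,

$$\|g(x,y)\|\le u(x,y)+v(x,y)+v(y,x)+w(x,y).\tag{2}$$

Let $L_n=\lambda_n+\rho_n(g_2)$. Cutting $\|g_2\|$ at $n^{3/2}$ gives

$$L_n\le\big(\mathbf E\|g_1\|^{2+2\delta}+\mathbf E\|g_2\|^{(4+2\delta)/3}\big)\,n^{-\delta},\qquad0\le\delta\le1.\tag{3}$$

Let $\xi_i$ be the vector $n^{-1/2}g_1(X_i)I(\|g_1(X_i)\|\le n^{1/2})$ minus its mean. For a bounded symmetric trilinear form $\mathcal D$ on $H$ put

$$q_n(\mathcal D)=\frac n6\,\mathbf E\mathcal D[\xi_1,\xi_1,\xi_1]+\frac{n^{1/2}}2\,\mathbf E\mathcal D[\xi_1,\xi_2,g_2(X_1,X_2)].$$

Finally, let $\Gamma_r(y)=\mathbf P\{\|Y+y\|\le r\}$ and $s=260$.

**THEOREM 1.** *Let $\sigma_s>0$. There is a constant $c$, depending only on $\sigma_s$, such that for all $n\ge2$ and $a\in H$*

$$\sup_r\Big|\mathbf P\{\|W_n-a\|\le r\}-\Gamma_r(-a)-q_n\big(D^3\Gamma_r(-a)\big)\Big|\le c\,(1+\|a\|)^6L_n.\tag{4}$$

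*In particular, since $\Gamma_r$ is even, $\Delta_n\le cL_n$.*

**THEOREM 2.** *Let $\sigma_s>0$.*

(a) *$\Delta_n=O(1/n)$ if and only if $\mathbf E\|g_1\|^4<\infty$ and $\mathbf E\|g_2\|^2<\infty$. In that case $\liminf n\Delta_n>0$ unless $g_2=0$ almost everywhere.*

(b) *Let $0<\delta<1$. Then $\Delta_n=O(n^{-\delta})$ if and only if $\mathbf P\{\|g_1\|>x\}=O(x^{-2-2\delta})$ as $x\to\infty$ and $g_2$ satisfies (2) with $u=0$ and*

$$\mathbf P\{\hat v>x\}=O(x^{-1-\delta}),\qquad\mathbf P\{w>x\}=O\big(x^{-(4+2\delta)/3}\big).\tag{5}$$

*The "only if" assertions hold without the assumption $\sigma_s>0$.*

The exponents $4/3$, $5/3$, and $2$ are the cases $\delta=0,\frac12,1$ of (3). The term $v$ in (b) cannot be omitted. For instance, the kernel $f(x)e(y)+f(y)e(x)$, with $e$ bounded and $f$ having a tail of order $x^{-1-\delta}$, is allowed although it fails the condition imposed on $w$.

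The number 260 comes from the proof and is presumably far from minimal. Theorem 1 therefore does not contain the nine-eigenvalue estimate of [4]. We prove necessity only for degree two. Sufficiency in (a) extends to every degree.

**COROLLARY.** *Let $U_n$ have a centered symmetric kernel $\Phi$ of degree $m\ge2$, and let $g_1(x)=\mathbf E\Phi(x,X_2,\dots,X_m)$ be normalized as above. If $\mathbf E\|\Phi\|^2+\mathbf E\|g_1\|^4<\infty$ and $\sigma_s>0$, then $\Delta_n=O(1/n)$ for $W_n=n^{1/2}U_n/m$.*

## 3. Proof of Theorem 1

The letters $c,c_1,\dots$ stand for positive constants whose values may change. The first five lemmas concern multilinear polynomials in finitely many independent symmetric signs $\varepsilon_i$. We write $\|\cdot\|_p$ for the $L^p$ norm. We repeatedly use hypercontractivity: for a scalar or $H$-valued polynomial $G$ of degree at most $k$,

$$\|G\|_p\le c(k,p)\|G\|_1\tag{6}$$

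(see [6, Chap. 3]). For sets of indices $I,J$, let $P_I$ be the sum of the monomials of $P$ that contain a sign from $I$, and let $P_{IJ}=(P_I)_J$.

Fix an even $d\ge4$; Theorem 1 needs only $d=4$. For $b,z_i\in H$ put

$$Z=b+\sum_i\varepsilon_iz_i,\qquad Z_I=\sum_{i\in I}\varepsilon_iz_i,\qquad Q=\|Z\|^2,\qquad\Xi=1+\|Z\|_2 .$$

Some $z_i$ may vanish, so new signs can always be added.

Let $e_1,\dots,e_s$ be orthonormal. Call $(i_1,\dots,i_s)$ a *frame* if

$$\|\kappa^{-1}N^{1/2}z_{i_l}-e_l\|\le1/(10s),\qquad l=1,\dots,s.$$

Call $Z$ *regular* if there are $N$ disjoint frames. In Lemmas 1–5, $Z$ is regular and these frames are fixed. A *block of size* $\alpha$ is a union of $\alpha N\ge1$ of them. The constants depend only on $d$ and on positive upper and lower bounds for $\kappa$.

Let $\pi_i$ be independent integer variables with $\mathbf Ee^{iu\pi_i}=e^{-(1-\cos u)/2}$, and put $\Pi_I=\sum_{i\in I}\pi_iz_i$.

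**LEMMA 1.** *For disjoint blocks $I,J$ of sizes $\alpha,\beta$, the function $\varphi(t)=\mathbf E\exp\{8it(\Pi_I,\Pi_J)\}$ is positive and satisfies*

$$\varphi(t-t')\ge\varphi(t)^2\varphi(t')^2,\tag{7}$$

$$\varphi(t)\le c\Big(\frac1{|t|\sqrt{\alpha\beta}}+\frac1{\sqrt{\alpha N}}+\frac1{\sqrt{\beta N}}+\frac{|t|}N\Big)^s.\tag{8}$$

*Proof.* Inequality (7) is a version of the multiplicative inequality of [1]. We obtain it by a correlation argument like the one for lattice Gaussians in [15]. Let $\mu_I(y)=\mathbf Ee^{8i(\Pi_I,y)}\in(0,1]$. Since $(1-\cos u)(1-\cos u')\ge0$,

$$\mu_I(x+y)\,\mu_I(x-y)\ge\mu_I(x)^2\mu_I(y)^2.$$

Hence $\mu_I(x)\mu_I(y)$ is at most $\frac12(\mu_I(x+y)+\mu_I(x-y))$, and also at most $\mu_I(x-y)^{1/2}$. If $\Pi_J'$ is an independent copy of $\Pi_J$, then by symmetry

$$\varphi(t)\varphi(t')\le\mathbf E\mu_I(t\Pi_J+t'\Pi'_J)=\mathbf E\mu_J(t\Pi_I)\mu_J(t'\Pi_I)\le\varphi(t-t')^{1/2}.$$

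We turn to (8). By Hölder's inequality, $\varphi(t)=\mathbf E\mu_I(t\Pi_J)$ does not decrease if all frames of $I$ are replaced by copies of a suitable one of them. Do the same for $J$. This gives $\varphi(t)\le\mathbf Ee^{i\theta(x,Ay)}$. Here $\theta=8\kappa^2|t|/N$, and the $s\times s$ matrix $A$ is within $1/2$ of the identity. The coordinates of $x$ and $y$ are independent sums of $m_1^2=\alpha N$ and $m_2^2=\beta N$ variables $\pi_i$, respectively.

Fourier inversion applied to $\mathbf Ee^{(iu\pm1/m_2)y_l}$ shows that $\mathbf P\{y_l=j\}\le cm_2^{-1}e^{-|j|/m_2}$. Integrating first in $x$, we get

$$\varphi(t)\le cm_2^{-s}\sum_{j,k\in\mathbb Z^s}\exp\Big\{-\frac{|j|}{m_2}-c_1m_1^2|\theta Aj-2\pi k|^2\Big\}.$$

The term $|j|/m_2$ together with half of the quadratic term is at least $c_2|k|/(1+\theta m_2)-c$. Use the other half to sum over $j$, and then sum over $k$. The result is $cm_2^{-s}(1+1/(\theta m_1))^s(1+\theta m_2)^s$, which gives (8). ∎

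In Lemmas 2–4, $P$ is a real polynomial of degree at most $d$, and $G$ is a complex polynomial of degree at most $8d$. A *system* consists of disjoint blocks $I_l,J_l$, $1\le l\le40d$. We write $I=\bigcup I_l$ and $J=\bigcup J_l$, and $\varphi_l$ for the function of Lemma 1 associated with $I_l,J_l$.

**LEMMA 2.** *Given a system, suppose that $Q'-2(Z_I,Z_J)$ is the sum of two real functions, one free of the signs in $I$ and the other free of those in $J$. Then*

$$\big|\mathbf EGe^{itQ'+iP}\big|\le c\|G\|_2\Big(\max_l\varphi_l(t)^{1/4}+\|P_{IJ}\|_2^{32}\Big).\tag{9}$$

*Proof.* We may assume $\|P_{IJ}\|_2\le1$. Replace $e^{iP_{IJ}}$ by its Taylor polynomial of order 31. By (6), the error is covered by the second term in (9).

The product of this Taylor polynomial and $G$ has degree below $40d$, so each of its monomials misses some $I_l\cup J_l$. Write the product as $\sum G_l$, where $G_l$ is free of the signs in $I_l\cup J_l$. By orthogonality and (6), $\|G_l\|_2\le c\|G\|_2$.

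Fix the signs outside $I_l\cup J_l$. The remaining phase is $2t(Z_{I_l},Z_{J_l})$, plus a function of the signs in $I_l$, plus a function of those in $J_l$. Apply the Cauchy–Schwarz inequality twice. The fourth power of the modulus of the conditional expectation is then at most

$$\mathbf E\exp\{2it(Z_{I_l}-Z'_{I_l},\,Z_{J_l}-Z'_{J_l})\},$$

where primes denote independent copies. Using $\cos^2u\le e^{-(1-\cos2u)/2}$ for each block in turn bounds this by $\varphi_l(t)$. ∎

We shall use Esseen's concentration inequality in the following form. For a real variable $T$, an integrable weight $\Theta\ge0$, and $u>0$,

$$\mathbf E\,\Theta\,I(|T-x|\le u)\le cu\int_{|\tau|\le1/u}|\mathbf E\Theta e^{i\tau T}|\,d\tau.\tag{10}$$

It follows by majorizing the indicator with a Fejér kernel.

Call a real function $Q'$ *admissible* if there is a block of size at least $1/2$ such that $Q'-Q$ is affine in the signs of this block when the other signs are fixed.

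**LEMMA 3.** *Let $Q'$ be admissible. If $|t|\le2N^{4/5}$ and $\|P\|_2^2\le2(1+|t|)$, then*

$$\big|\mathbf EGe^{itQ'+iP}\big|\le c\|G\|_2(1+|t|)^{-8}.\tag{11}$$

*If $G\ge0$ and $u\ge\max(N^{-1/2},\|P\|_2)$, then*

$$\mathbf E\,G\,I(|Q'+P-x|\le u)\le cu\|G\|_2.\tag{12}$$

*Proof.* In (11) we may take $|t|$ large. Inside the block from the definition of admissibility, choose at random a system with $\lceil|t|^{-3/4}N\rceil$ frames in each of its blocks. A given monomial meets both $I$ and $J$ with probability at most $c|t|^{-3/2}$. So some choice has $\|P_{IJ}\|_2\le c|t|^{-1/4}$. By (8), $\varphi_l(t)\le c|t|^{-s/4}$. Now (9) gives (11), and (10) gives (12). ∎

Fix a smooth even function $\chi$ with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. The function

$$\vartheta(u)=\frac12+\frac i{2\pi}\,\mathrm{p.v.}\!\int e^{itu}\chi(t)\,\frac{dt}t$$

is bounded and smooth. It is the indicator of $(-\infty,0]$ with the high frequencies removed. The next lemma is the main step. It shows that, after a perturbation of size $h$, the high frequencies contribute only $O(h^2)$.

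**LEMMA 4.** *Let $T=Q+P$, $\max(N^{-1/2},\|P\|_2)\le h\le1$, and $\Lambda=h^{-8/5}$. Then*

$$\sup_x\big|\mathbf P\{T\le x\}-\mathbf E\vartheta(\Lambda(T-x))\big|\le c\,\Xi h^2.\tag{13}$$

*Proof.* We may assume that $h$ is small. By (11), $\mathbf E\vartheta(\Lambda(T-x))$ has a derivative in $x$ bounded by $c$. Take an even Schwartz probability density whose Fourier transform $K$ is supported in $[-1,1]$. The usual smoothing argument [7, Chap. XVI] bounds the left side of (13) by

$$ch^2+c\sup_x\Big|\int m(t)\,\mathbf Ee^{it(T-x)}dt\Big|,\qquad m(t)=t^{-1}(1-\chi(t/\Lambda))K(h^2t).$$

Use a smooth partition of unity on the scale $1/h$ to write $m=\sum m_j$. Here $m_j$ is supported in $|ht-j|\le1$, and $h^{-3/5}-1\le|j|\le h^{-1}+1$. Its $l$th derivative is bounded by $c_lh^{l+1}/|j|$. Therefore $k_j(y)=\int e^{ity}m_j(t)\,dt$ satisfies

$$|k_j(y)|\le c|j|^{-1}(1+|y|/h)^{-8}.$$

We must estimate $\sum_j|\mathbf Ek_j(T-x)|$. By (12),

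$$|\mathbf Ek_j(T-x)|\le ch/|j|.\tag{14}$$

We now improve (14) for most $j$. Let $M$ be a power of two with $M_0\le M\le h^{-2/7}$, where $M_0$ is a large fixed power of two. Choose at random a system with $\lceil M^2h^2N\rceil$ frames in each $I_l$ and $\lceil M^{-4}N\rceil$ frames in each $J_l$. It occupies at most half of the frames. By Markov's inequality, some choice satisfies

$$\|P_I\|_2\le cMh^2,\qquad\|P_{IJ}\|_2\le ch^2/M.\tag{15}$$

Fix this choice. Since $\|Z_I\|_2\le cMh$, we also have $\|T_I\|_2\le c\,\Xi Mh$.

Call $j$ *$M$-exceptional* if $\varphi_l(t)>M^{-64}$ for some $l$ and some $t$ in the support of $m_j$. By (8),

$$\varphi_l(t)\le cM^{-260}<M^{-256}\qquad\text{for }M^2/h\le|t|\le1/(Mh^2).$$

By (7), two points of the set $\{\varphi_l>M^{-64}\}$ are therefore at distance either less than $M^2/h$ or greater than $1/(Mh^2)$. This set contains zero, and $\Lambda\ge M^2/h$. So its part in $\Lambda\le|t|\le h^{-2}$ lies in $|t|>1/(Mh^2)$ and is covered by $2M$ intervals of length $M^2/h$. It follows that

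$$\sum_{j\ M\text{-exceptional}}|j|^{-1}\le cM^4h.\tag{16}$$

We claim that for every other $j$

$$|\mathbf Ek_j(T-x)|\le c\,\Xi hM^{-5}/|j|.\tag{17}$$

Put $T_0=T-T_I$, $u=\Xi M^2h$, and $B=\{|T_0-x|\le u\}$. The function $Q-Q_I$ is admissible, so (12) applies to $T_0$. Outside $B$ use

$$|k_j(T-x)|\le c|j|^{-1}\big(h/|T_0-x|\big)^8G,\qquad G=(1+T_I^2/h^2)^4,\qquad\|G\|_2\le c(\Xi M)^8.$$

Summing (12) over the ranges $2^lu<|T_0-x|\le2^{l+1}u$ bounds this contribution by $cuM^{-8}/|j|$.

To treat $B$, let $\Psi_t$ be the average of $e^{itT}$ over the signs in $I$. The event $B$ does not depend on these signs, and $\mathbf P(B)\le cu$. Its contribution is thus at most

$$c|j|^{-1}u^{1/2}\sup_t\big(\mathbf E|\Psi_t|^2I(B)\big)^{1/2},$$

where $t$ ranges over the support of $m_j$. Let a star denote replacement of the signs in $I$ by new independent signs. By (10),

$$\mathbf E|\Psi_t|^2I(B)\le cu\int_{|\tau|\le1/u}\big|\mathbf E\exp\{i\tau T_0+it(T-T^*)\}\big|\,d\tau.$$

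We bound the integrand in two ways. First, it is at most $\mathbf E|\Psi_t|^2=\mathbf Ee^{it(T-T^*)}$. By (15) and Lemma 2 with $Q'=Q-Q^*$, this is at most $cM^{-16}$.

Second, $Q-Q^*$ is affine in the signs outside $I$ that occur in $Z$. Hence $Q-Q_I+t(Q-Q^*)/\tau$ is admissible. The rest of the phase is $\tau(P-P_I)+t(P-P^*)$, whose $L^2$ norm is at most $cM$ by (15). So for $|\tau|\ge c_1M^2$, (11) bounds the integrand by $c|\tau|^{-8}$.

The integral is therefore at most $cM^{-14}$, and $B$ contributes at most $cuM^{-7}/|j|$. This proves (17).

Finally, classify each $j$ by the least $M$ for which it is exceptional. If this is $M_0$, use (14). If it is larger, use (17) with $M/2$. If there is no such $M$, use (17) with the largest permitted value. By (16),

$$\sum_j|\mathbf Ek_j(T-x)|\le c\,\Xi h^2\sum_MM^{-1}+c\,\Xi h^{17/7}\log(1/h)\le c\,\Xi h^2.\qquad∎$$

Put $\omega(x)=\min(x,x^2)$ and $\Omega_x(y)=\vartheta(N^{4/5}(\|y\|^2-x))$.

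**LEMMA 5.** *Let $R$ be an $H$-valued polynomial of degree at most $d/2$, and let $\varrho=\|R\|_2$. Then $|\mathbf ED\Omega_x(Z)[R]|\le c\,\Xi\varrho$, and*

$$\Big|\mathbf P\{\|Z+R\|^2\le x\}-\mathbf E\big(\Omega_x(Z)+D\Omega_x(Z)[R]\big)\Big|\le c\,\Xi^3\big(N^{-1}+\omega(\varrho)\big).\tag{18}$$

*Proof.* The first assertion follows by integrating (11) with $G=2(Z,R)$. It implies (18) unless $\Xi\varrho$ is small.

In the remaining case, apply Lemma 4 with $P=2(Z,R)+\|R\|^2$ and $h=\max(N^{-1/2},c_1\Xi\varrho)$. Put $\psi(t)=\mathbf Ee^{itQ}(1+2it(Z,R))$. Taylor's formula gives

$$\mathbf Ee^{it(Q+P)}-\psi(t)=it\,\mathbf E\|R\|^2e^{itQ}-t^2\int_0^1(1-y)\,\mathbf EP^2e^{it(Q+yP)}dy.$$

By (11), this is at most $ch^2|t|(1+|t|)^{-7}$ in modulus for $|t|\le2\Lambda$. Also $|\psi(t)|\le c|t|^{-7}$ for $\Lambda\le|t|\le2N^{4/5}$. Integrating both bounds against $dt/|t|$ gives $ch^2$, and (18) follows. ∎

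We return to the statistic. Constants may now depend on $\sigma_s$, except in Lemmas 7 and 8. Put

$$S=\sum_{i\le n}\xi_i,\qquad\zeta_i=n^{-1/2}g_1(X_i)-\xi_i,\qquad R=W_n-S=\sum_{i\le n}\zeta_i+R(g_2).$$

The definitions give $3/(4n)\le\lambda_n\le1$, $\|\xi_1\|\le2$, and

$$n\mathbf E\|\xi_1\|^2\le1,\quad n\mathbf E\|\xi_1\|^3\le4\lambda_n^{1/2},\quad n\mathbf E\|\xi_1\|^4\le16\lambda_n,\quad n\mathbf E\|\zeta_1\|\le2\lambda_n.\tag{19}$$

Moreover, the trace norm of $V-n\operatorname{cov}\xi_1$ is at most $2\mathbf E\|g_1\|^2I(\|g_1\|>n^{1/2})\le2\lambda_n$.

Let $\mathcal Z$ be the class of sums of $n-2$, $n-1$, or $n$ independent vectors, each distributed as $\xi_1$ or $n^{-1/2}Y$. By Rosenthal's inequality, $\mathbf E\|Z\|^p\le c_p$ for $Z\in\mathcal Z$.

To *randomize* such a sum, divide its summands into groups of $\ell$, the last possibly incomplete. Take an independent copy of each group, and let one sign choose between the two copies. The distribution of the sum is unchanged. Given all the copies, it has the form $b+\sum\varepsilon_iz_i$.

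**LEMMA 6.** *Suppose that $\lambda_n$ is below a suitable constant. One can choose $\ell$, $N\ge1/(c\lambda_n)$, and $\kappa\in[1/c,c]$ so that each randomized $Z\in\mathcal Z$ is regular with probability at least $1-ce^{-N/c}$. This also holds conditionally on any two groups and their copies.*

*Proof.* Let $e_l$ be the first $s$ eigenvectors of $V$, and let $\ell=\lceil Kn\lambda_n\rceil$ with $K\ge2$. For a complete group, $z'=(2n/\ell)^{1/2}z_i$ is a sum of independent centered vectors whose third absolute moments add up to at most $cK^{-1/2}$. Lindeberg's replacement method, applied to a smooth bump function, gives

$$\mathbf P\{\|z'-30se_l\|\le3\}\ge\mathbf P\{\|Y-30se_l\|\le2\}-c(K^{-1/2}+\lambda_n).$$

By the Cameron–Martin formula, the Gaussian probability is at least $2p$, where $2p=\frac34\exp(-450s^2/\sigma_s^2)$. For a large constant $K$ and small $\lambda_n$, the left side is thus at least $p$.

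Assign at least $n/(2s\ell)$ complete groups to each $l$. Chernoff's inequality proves both assertions with $N=\lfloor pn/(4s\ell)\rfloor$ and $\kappa=30s(N\ell/(2n))^{1/2}$. ∎

**LEMMA 7.** *Let $g$ be an integrable symmetric canonical kernel satisfying (2). Then $R(g)=R'+R''$, where both terms are sums of functions of pairs of observations, $R'=0$ if $u=0$, and $R''=0$ if $v=w=0$. For any random variable $\Theta\ge0$ with $\mathbf E(\Theta^2|X_i,X_j)\le B^2$ for all $i,j$,*

$$\mathbf E\Theta\|R'\|^2\le cBn^{-1}\mathbf Eu^2,\qquad\mathbf E\Theta\|R''\|\le cB\big(\mathbf E\hat v+n^{1/2}\mathbf Ew\big).$$

*Proof.* Split $g$ into four parts in proportion to the terms of (2). Center each part in both arguments. This increases the relevant norms by a factor of at most four. Write $R(g)$ as half a sum over $i\ne j$. Let $R'=\sum_{i<j}r_{ij}$ come from the first part, and $R''$ from the others.

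Expand $\|R'\|^2$. The terms with two distinct indices contribute at most $Bn^2\mathbf E\|r_{12}\|^2$ to $\mathbf E\Theta\|R'\|^2$. Given $X_i$, the sum $\sum_{j\ne k}(r_{ij},r_{ik})$ is canonical, with conditional $L^2$ norm at most $cn\mathbf E(\|r_{ij}\|^2|X_i)$. The sum with four distinct indices is canonical, with $L^2$ norm at most $cn^2\mathbf E\|r_{12}\|^2$. The Cauchy–Schwarz inequality gives the first bound.

For the part associated with $v$, fix its first argument $X_i$. The unnormalized sum over $j$ has conditional $L^2$ norm at most $n^{1/2}(\hat v(X_i)+\mathbf E\hat v)$. Apply the conditional Cauchy–Schwarz inequality and sum over $i$. The transposed part is treated in the same way, and the part associated with $w$ by the triangle inequality. ∎

Take $g=g_2$ and nearly optimal $u,v,w$, and add $\sum\zeta_i$ to $R''$. We obtain a decomposition $R=R'+R''$ with

$$\mathbf E\,\Theta\,(\|R'\|^2+\|R''\|)\le cBL_n.\tag{20}$$

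We use it together with the inequality $\omega(x+y)\le4x^2+2y$.

**LEMMA 8.** *Let $F$ be smooth with polynomially bounded derivatives. Suppose that*

$$\|\mathbf ED^kF(Z+y)\|\le\mathcal N(1+\|y\|)^p\qquad(1\le k\le6,\ Z\in\mathcal Z,\ y\in H).$$

*Put $\mathcal D=\mathbf ED^3F(Y)$. Then, for every integrable symmetric canonical $g$,*

$$\Big|\mathbf EDF(S)[R(g)]-\tfrac12n^{1/2}\mathbf E\mathcal D[\xi_1,\xi_2,g(X_1,X_2)]\Big|\le c_p\mathcal N\big(\sqrt{\lambda_n\rho_n(g)}+\rho_n(g)\big).\tag{21}$$

*Moreover,*

$$\Big|\mathbf EF(S)-\mathbf EF(Y)-\tfrac n6\mathbf E\mathcal D[\xi_1,\xi_1,\xi_1]\Big|\le c_p\mathcal N\lambda_n,\tag{22}$$

$$\Big|\mathbf E\big(F(S)+DF(S)[R]\big)-\mathbf EF(Y)-q_n(\mathcal D)\Big|\le c_p\mathcal NL_n.\tag{23}$$

*Proof.* Complete $Z\in\mathcal Z$ to $n$ summands, and replace them one at a time by Gaussian ones. Taylor's formula of order two, (19), and the covariance bound give

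$$\|\mathbf ED^3F(Z)-\mathcal D\|\le c_p\mathcal N\lambda_n^{1/2}.\tag{24}$$

Perform the same replacements in $\mathbf EF(S)$, now expanding to order three. The covariance differences and the fourth-order remainders total at most $c_p\mathcal N\lambda_n$. By (19) and (24), so does the error of substituting $\mathcal D$ in the cubic terms. This proves (22).

Let $G(y)=\mathbf EDF(\xi_3+\dots+\xi_n+y)$. Since $g$ is canonical,

$$\mathbf EDF(S)[R(g)]=\tfrac12n^{1/2}\,\mathbf E\big(G(\xi_1+\xi_2)-G(\xi_1)-G(\xi_2)+G(0)\big)[g(X_1,X_2)].$$

By (24), this second difference is within $c_p\mathcal N\eta$ of $\mathcal D[\xi_1,\xi_2,\cdot]$, where

$$\eta=\|\xi_1\|\,\|\xi_2\|\,(\lambda_n^{1/2}+\|\xi_1\|+\|\xi_2\|).$$

We have $\mathbf E\eta^2\le c\lambda_n/n^2$, $\mathbf E(\eta^2|X_1)\le c/n$, and $\eta\le c$. Apply these three bounds to the terms $u,v,w$ of (2), respectively. This proves (21).

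Finally, $|\mathbf EDF(S)[\sum\zeta_i]|\le c_p\mathcal N\lambda_n$ by (19), and (23) follows. ∎

We can now prove (4). Let $F_t(y)=e^{it\|y-a\|^2}$. Then

$$\mathbf EF_t(Y+y)=\prod_j(1-2it\sigma_j^2)^{-1/2}\exp\big\{it\big((1-2itV)^{-1}(y-a),\,y-a\big)\big\}.\tag{25}$$

In modulus, the product is at most $c(1+|t|)^{-s/2}$ and the exponential is at most one. So the inversion formula for $\Gamma_r$ can be differentiated three times, and $\|D^3\Gamma_r(-a)\|\le c(1+\|a\|)^3$. The estimates in Lemma 8, with $\eta=\|\xi_1\|\|\xi_2\|$, give $|q_n(\mathcal D)|\le c\|\mathcal D\|(L_n^{1/2}+L_n)$. We may therefore assume that $L_n$ is small.

Randomize the observations in groups as in Lemma 6. Given both copies of the sample, $R$ is a polynomial of degree at most two in the signs. If $Z=S-a$ is regular, (18) applies conditionally. Otherwise its left side is at most $cN\Xi(1+\omega(\varrho))$. In both cases it is at most

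$$c\,\Theta\,(N^{-1}+\omega(\varrho)),\qquad\Theta=\Xi^3+N^2\,\Xi\,I(Z\text{ is not regular}).$$

By Lemma 6, the moment bounds for $\mathcal Z$, and $\|\xi_i\|\le2$, this weight satisfies the assumption of Lemma 7 with $B=c(1+\|a\|)^3$. By (6), $\omega(\varrho)$ is at most $c$ times the average of $\|R'\|^2+\|R''\|$ over the signs. Thus (20) gives

$$\Big|\mathbf P\{\|W_n-a\|^2\le x\}-\mathbf E\big(\Omega_x(S-a)+D\Omega_x(S-a)[R]\big)\Big|\le c(1+\|a\|)^3L_n.\tag{26}$$

For $1\le k\le6$, the derivative $D^kF_t(y)$, evaluated on unit vectors, equals $F_t(y)$ times a polynomial of degree at most six. This polynomial is bounded by $c(|t|+t^6)(1+\|y-a\|)^6$. Randomize $Z\in\mathcal Z$ and apply Lemma 6 and (11). For $|t|\le2N^{4/5}$, this verifies the assumption of Lemma 8 for $F_t$ with

$$p=6,\qquad\mathcal N=c(1+\|a\|)^6|t|(1+|t|)^{-3}.$$

Integrate (23) against $\chi(tN^{-4/5})\,dt/|t|$. By (25), the frequencies $|t|\ge N^{4/5}$ contribute at most $c(1+\|a\|)^3/N$ to the Gaussian and Edgeworth terms. Together with (26), this proves Theorem 1.

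For the Corollary, Hoeffding's decomposition gives

$$W_n=n^{-1/2}\sum g_1(X_i)+R((m-1)g_2)+\Upsilon,\qquad\mathbf E\|\Upsilon\|^2=O(n^{-2}).$$

Repeat the proof of (26) with $d=2m$. By both assertions of Lemma 5, the additional error is at most $c\,\mathbf E\Theta\|\Upsilon\|=O(1/n)$. The rest of the proof is unchanged.

## 4. Proof of Theorem 2

Sufficiency in (a) follows from (3) and Theorem 1. In (b), the condition on $g_1$ gives $\lambda_n=O(n^{-\delta})$. Move into $u$ the part of $w$ below $n^{3/2}$ and the rows of $v$ with $\hat v\le n$. Integrating the tails in (5) gives $\rho_n(g_2)=O(n^{-\delta})$, so Theorem 1 applies again.

For necessity, assume $\Delta_n=O(n^{-\delta})$ with $0<\delta\le1$. Constants may now depend on $\delta$, the kernel, and the distribution of $X_1$. No eigenvalue assumption is used. We rely on two simple facts. First, $\mathcal D=0$ in Lemma 8 when $F$ is even. Second, if $F$ is a bounded monotone function of the norm, then $|\mathbf EF(W_n)-\mathbf EF(Y)|$ is at most $\Delta_n$ times the oscillation of $F$.

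Let $\tilde X_i=(X_i,X_i')$, where the $X_i'$ are independent copies of the $X_i$. Put

$$\tilde g\big((x,x'),(y,y')\big)=g_2(x,y)-g_2(x',y)-g_2(x,y')+g_2(x',y'),$$

$$\Sigma_k=\sum_{i<j\le k}\|\tilde g(\tilde X_i,\tilde X_j)\|^2,\qquad\tau_k=\mathbf P\{\Sigma_k\ge k^3/4\}.$$

**LEMMA 9.** *For all $A,M\ge1$,*

$$\mathbf P\{\|R\|>3M\}\le\Delta_n+c_AM^{-A}L_n.\tag{27}$$

*If $n=\lfloor c_0k/M^2\rfloor\ge2$, where $c_0$ is a small absolute constant, then*

$$\tau_k\le cM^4(\Delta_n+c_AM^{-A}L_n).\tag{28}$$

*Proof.* Let $F(y)=f(\|y\|^2/M^2)$, where $f$ is smooth and nondecreasing, equals 0 on $[0,1]$, and equals 1 on $[4,\infty)$. Then

$$F(S+R)-F(S)-DF(S)[R]\ge I(\|R\|>3M)-c\,I(\|S\|>M)\,\omega(\|R\|).$$

Lemma 8 applies with $p=A$ and $\mathcal N=c_AM^{-A}$. Take expectations, and use (23) and then (20) with $\Theta=(\|S\|/M)^A$. This gives (27).

Now choose between $X_i$ and $X_i'$ by individual signs. The quadratic terms show that the average of $\|R\|^2$ over the signs is at least $\Sigma_n/(16n^3)$. By (6) and the Paley–Zygmund inequality,

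$$\mathbf P\{\Sigma_n>576M^2n^3\}\le c\,\mathbf P\{\|R\|>3M\}.$$

Divide $k$ observations into at most $4k/n$ groups of size at most $n/2$. If $\Sigma_k\ge k^3/4$, the corresponding sum over the union of some two groups is at least $kn^2/64>576M^2n^3$. A union bound gives (28). ∎

We always have $L_n\le cn^{1/2}$. Take $M=k^\eta$ in (28), with $\eta$ small and $A$ large. It follows that $\tau_k=O(k^{-\nu})$ for every $\nu<\delta$. Let $\tau_n^*$ be the sum of $\tau_k$ over all powers of two $k\ge n$.

**LEMMA 10.** *For all large $n$ there is a symmetric canonical kernel $f_n$ with*

$$\|f_n\|^2\le8n^3,\qquad\mathbf E\|f_n(x,X_2)\|^2\le4n^2,$$

*such that $g_2-f_n$ satisfies (2) with $u=0$ and $\mathbf E\hat v+n^{1/2}\mathbf Ew\le c\tau_n^*$. If $\tau_k=O(k^{-\delta})$, then these $v,w$ satisfy (5).*

*Proof.* For a power of two $k$ put

$$A_k=\big\{\tilde x:\ k\,\mathbf E\min(1,\|\tilde g(\tilde x,\tilde X_2)\|^2/k^3)>1\big\},$$

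$$B_k=\big\{(\tilde x,\tilde y):\ \tilde x,\tilde y\notin A_k,\ \|\tilde g(\tilde x,\tilde y)\|^2>k^3\big\}.$$

With probability at least $c\min(1,k\mathbf P(A_k))$, one of the first $k/2$ points $\tilde X_i$ belongs to $A_k$. Given such a point, the sum of $\min(1,\|\tilde g\|^2/k^3)$ over the last $k/2$ points has mean at least $1/2$ and variance at most its mean. So it is at least $1/4$ with probability bounded below.

Next, let $\mu=\binom k2\mathbf P(B_k)$ be the mean number of pairs belonging to $B_k$. Every section of $B_k$ has probability at most $1/k$, so this number has second moment at most $\mu^2+3\mu$. It is positive with probability at least $\mu/(\mu+3)$. Since $\tau_k\to0$, for large $k$ we obtain

$$k\,\mathbf P(A_k)+k^2\,\mathbf P(B_k)\le c\tau_k.\tag{29}$$

Let $k_0$ be the least power of two not below $n$, and let $A=\bigcup_{k\ge k_0}A_k$. Almost every $\tilde x\in A$ has a largest $k=k(\tilde x)$ with $\tilde x\in A_k$. Let $\mathcal G$ be the set of pairs with $\tilde x,\tilde y\notin A$ and $\|\tilde g\|^2\le k_0^3$. Put

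$$\tilde v=\|\tilde g\|\,I\big(\tilde x\in A,\ \|\tilde g\|^2\le(2k(\tilde x))^3\big),\qquad\tilde w=\|\tilde g\|\sum_{k\ge k_0}I\big(B_k,\ \|\tilde g\|^2\le(2k)^3\big).$$

Outside $\mathcal G$ we have $\|\tilde g\|\le\tilde v(\tilde x,\tilde y)+\tilde v(\tilde y,\tilde x)+\tilde w$. Indeed, a pair not covered by either of the first two terms has $k^3<\|\tilde g\|^2\le(2k)^3$ for some $k\ge k_0$, and neither of its points belongs to $A_k$.

Since $\tilde x\notin A_{2k(\tilde x)}$, the $L^2$ norm of $\tilde v(\tilde x,\cdot)$ is at most $2k(\tilde x)$. Hence (29) gives the asserted moment and tail bounds for $\tilde v$ and $\tilde w$.

Define $f_n,v,w$ by averaging $\tilde gI(\mathcal G),\tilde v,\tilde w$ over $x',y'$. This averaging turns $\tilde g$ into $g_2$. It preserves the bounds, by Minkowski's inequality and the boundedness of conditional expectation on weak $L^p$ for $p>1$. The bounds on $f_n$ follow from the definitions of $\mathcal G$ and $A_{k_0}$. Finally, $\tilde gI(\mathcal G)$ changes sign when $y$ and $y'$ are interchanged, so $f_n$ is canonical. ∎

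Put

$$\gamma_n=n^{-1}\mathbf E\|f_n\|^2,\qquad L_n'=\lambda_n+\gamma_n+\tau_n^*,\qquad\theta_n=\tau_n^*+\mathbf E\|g_1\|^2I(\|g_1\|>n^{1/2}).$$

Then $L_n\le cL_n'$ and $\mathbf E\|R(f_n)\|^2\ge\gamma_n/2$. By Lemma 7, $\mathbf E\|R(g_2-f_n)\|\le c\tau_n^*$.

The randomization inequality for canonical U-statistics [6, Sect. 3.5] and (6) give, for integers $p\ge1$,

$$\mathbf E\|R(f_n)\|^{2p}\le c_p\,\mathbf E\Big(n^{-3}\sum_{i<j\le n}\|f_n(X_i,X_j)\|^2\Big)^p\le c_p(\gamma_n+\gamma_n^p).\tag{30}$$

To see the last inequality, expand the power and consider the graph formed by the pairs of indices. In each component, keep a spanning tree and bound the other factors by 8. Then sum and integrate over the leaves until one edge remains. By Lemma 10, each component contributes at most $c_p\gamma_n$.

Since $\Delta_n\to0$, (1) shows that $\|R(f_n)\|$ is bounded in probability. The Paley–Zygmund inequality and (30) imply that $\gamma_n$ is bounded. So the right side of (30) is at most $c_p\gamma_n$.

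**LEMMA 11.** *For $n\ge n_0$ and all $A,M\ge1$,*

$$n\,\mathbf P\{\|g_1\|>5Mn^{1/2}\}\le c(\Delta_n+\tau_n^*)+c_AM^{-A}L_n',\tag{31}$$

$$L_n'\le c(\Delta_n+\theta_n+n^{-1}).\tag{32}$$

*Proof.* Consider the event that exactly one $\|g_1(X_i)\|$ exceeds $n^{1/2}$, and that this one exceeds $5Mn^{1/2}$. Its probability is at least $e^{-1}$ times the left side of (31). On this event,

$$\|R-R(f_n)-R(g_2-f_n)\|=\Big\|\sum\zeta_i\Big\|>4M.$$

Thus (27), (30), and Markov's inequality give (31).

For (32), put $W'=S+R(f_n)$, so that $\mathbf E\|W_n-W'\|\le c\theta_n$. Let $f$ be smooth and nondecreasing, with $f(x)=x$ on $[0,1]$ and $f$ constant on $[2,\infty)$. For $j=1,2$ write

$$\|y\|^{2j}=F_M(y)+G_M(y),\qquad F_M(y)=\big(M^2f(\|y\|^2/M^2)\big)^j.\tag{33}$$

The function $F_M$ is bounded, Lipschitz, and monotone in the norm. Therefore

$$|\mathbf EF_M(W')-\mathbf EF_M(Y)|\le c_M(\Delta_n+\theta_n).$$

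The function $G_M$ vanishes for $\|y\|\le M$, and its first six derivatives are bounded by $cM^{-1}(1+\|y\|)^4$. Expand $G_M(W')$ to first order about $S$. By Lemma 7 and (30), the remainder has mean modulus at most $c\gamma_n/M$. Applying (21) and (22) to the other terms, we get

$$\mathbf E\|W'\|^{2j}-\mathbf E\|Y\|^{2j}\le\mathcal E,\qquad\mathcal E=c_M(\Delta_n+\theta_n)+c(\lambda_n+\gamma_n)/M.$$

For $j=1$, orthogonality gives $\gamma_n\le c(\mathcal E+\theta_n)$. For $j=2$, convexity and (21) give

$$\mathbf E\|W'\|^4\ge\mathbf E\|S\|^4+4\,\mathbf E\|S\|^2(S,R(f_n))\ge\mathbf E\|S\|^4-c\big(\sqrt{\lambda_n\gamma_n}+\gamma_n\big).$$

Direct expansion shows that

$$\mathbf E\|S\|^4-\mathbf E\|Y\|^4\ge n\mathbf E\|\xi_1\|^4-c(\theta_n+n^{-1})\ge\lambda_n/8-c(\theta_n+n^{-1}).$$

Hence $\lambda_n+\gamma_n\le c(\mathcal E+\theta_n+n^{-1})$, with $c$ independent of $M$. Choosing $M$ to be a large constant proves (32). ∎

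We now combine these estimates. Taking $M=n^\eta$ in (31), with $\eta$ small and $A$ large, gives $\mathbf P\{\|g_1\|>x\}=O(x^{-2-2\nu})$ for every $\nu<\delta$. Therefore $\theta_n=O(n^{-\nu})$, and by (32) the number

$$K_\nu=\sup_{n\ge n_0}n^\nu L_n'$$

is finite. We show that it is bounded uniformly in $\nu\in[\delta/2,\delta)$. All constants below are independent of $\nu$.

Use (28) with $A=7$ and a fixed $M_1$ in place of $M$, and sum over the powers of two. This gives

$$\tau_n^*\le(c_{M_1}+cK_\nu/M_1)\,n^{-\nu}.\tag{34}$$

Insert (34) in (31), with $A=7$ and $M_1=M^5$. For $x\ge1$ we obtain

$$\mathbf P\{\|g_1\|>x\}\le(c_M+cK_\nu/M)\,x^{-2-2\nu}.$$

In both estimates, the bounded initial ranges are absorbed in $c_{M_1}$ and $c_M$. Integrating the tail gives $\theta_n\le(c_M+cK_\nu/M)n^{-\nu}$. By (32), $K_\nu\le c_M+cK_\nu/M$, and a large $M$ yields $K_\nu\le c$. Letting $\nu\uparrow\delta$, we conclude that

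$$L_n+\tau_n^*=O(n^{-\delta}).$$

If $\delta<1$, the condition on $g_1$ follows from $n\mathbf P\{\|g_1\|>n^{1/2}\}\le\lambda_n$. The condition on $g_2$ follows from Lemma 10 with $n=n_0$, on adding the bounded function $\|f_{n_0}\|$ to $w$. (That lemma uses $\tau_k$ only for powers of two.)

If $\delta=1$, then $\mathbf E\|g_1\|^4=\lim n\lambda_n<\infty$. Moreover, (2) holds for $g_2$ with functions $u_n$ bounded in $L^2$ and $v_n,w_n\to0$ in $L^1$. Fatou's lemma gives $\mathbf E\|g_2\|^2<\infty$.

It remains to prove the lower bound in (a). Under its moment conditions, the variables $n\|R\|^2$ are uniformly integrable. Indeed, $n\mathbf E\|\sum\zeta_i\|^2\to0$, and $g_2$ is an $L^2$ limit of bounded canonical kernels $g$, for each of which $n^2\mathbf E\|R(g)\|^4$ is bounded.

Use (33) with $j=1$, where $\|D^2G_M(y)\|\le cI(\|y\|\ge M)$. By (23) and Taylor's formula,

$$\frac{\mathbf E\|g_2\|^2}{2(n-1)}=\mathbf E\|W_n\|^2-\mathbf E\|Y\|^2\le cM^2\Delta_n+\frac c{Mn}+c\,\mathbf E\|R\|^2I(\|S\|+\|R\|\ge M).$$

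If $\mathbf E\|g_2\|^2>0$ and $M$ is a large constant, the last two terms are together at most half of the left side. Thus $\liminf n\Delta_n>0$, and Theorem 2 is proved.
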